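\documentclass[pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\W}{\langle W\rangle}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Correlations That Memory Cannot Leverage:\\
Thresholds for Binary Information Ratchets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An information ratchet converts heat into work by consuming the order on a tape.
We study a single finite-state ratchet with a fixed, detailed-balanced transition
matrix that reads a stationary binary tape one symbol at a time. Boyd, Mandal, and
Crutchfield proved that memory gives such a ratchet no advantage when the symbols
are independent. They left open whether the same can happen for correlated symbols.
We show that it can. For every biased input whose dependence on the past is below
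an explicit level, no ratchet with any finite number of states outperforms the best
memoryless one. For biased Markov inputs with positive transition probabilities, we
locate the onset of useful memory up to absolute constants, uniformly in the bias.
In particular, memory is useless when the correlation coefficient is at most $E/4$
in magnitude, where $k_BTE$ is the energy gap of the best memoryless ratchet, and
the constant $1/4$ is optimal. Unbiased inputs have no such threshold: memory
yields extra work as soon as they are not independent.
\end{abstract}

\maketitle

\section{Introduction}

Ashby's Law of Requisite Variety asks that a regulator be as rich as the
disturbances it faces \cite{Ashby}. Autonomous versions of Maxwell's demon
\cite{MJ} allow this idea to be tested quantitatively. The environment becomes a
tape of symbols, the regulator becomes a small thermal machine that moves along
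it, and success is measured by the work that the machine delivers.

Boyd, Mandal, and Crutchfield developed this test. They bounded the work by the
change in the tape's entropy rate \cite{BMC16} and built a ratchet that runs on the
correlations of a period-$2$ tape \cite{BMC17a}. In Ref.~\cite{BMC} they then proved
that, for an independent and identically distributed (IID) binary input, no finite
ratchet produces more work than the best memoryless ratchet. They proposed the
complementary principle that a correlated input calls for a memoryful ratchet, while
noting that their bounds do not exclude a correlated input for which a memoryless
ratchet is best.

Later work supports the principle for more powerful devices. Under quasistatic
external control, efficient extractors are those whose states predict the input
\cite{Garner,BMC18}. Cascades of autonomous ratchets acting on long blocks also
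attain the entropy bound \cite{Merhav26}. For a single autonomous ratchet on a
correlated tape there are entropic upper bounds \cite{BMC16,Merhav17} and numerical
searches over two-state designs \cite{Stop}. To our knowledge, these leave the
question of Ref.~\cite{BMC} open.

Here we answer it by extending the optimality of memoryless ratchets from IID
inputs to an explicit class of correlated inputs. The reason is that a ratchet
running on a biased tape must give up some work in order to remember anything about
the last symbol. Weak correlations do not repay this loss, however many states the
ratchet has. Thresholds for the usefulness of memory are known in filtering
\cite{LB} and in estimation with limited resources \cite{TK}. In our problem
the symbols are read without noise, and no separate cost is assigned to memory.

Section~\ref{sec:synopsis} states the results. Section~\ref{sec:useless} presents
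the inequality behind them, and Sec.~\ref{sec:pays} constructs ratchets that do
profit from memory. The longer upper-bound proofs are in the appendices.

\section{Synopsis: Bias and Correlation}
\label{sec:synopsis}

We use the model of Ref.~\cite{BMC} and set $k_BT=1$. The input
$(Y_N)_{N\in\mathbb Z}$ is a stationary process on $\{0,1\}$. We write
$Y_{i:j}=Y_i\cdots Y_{j-1}$, and $Y_{:0}$ for the past. A ratchet has a finite state
set $\mathcal X$ and a stochastic matrix $M$ on the joint states $z=x\otimes y$. In
state $x$, on reading $y$, it moves to $x'$ and writes $y'$ with probability
$M_{x\otimes y\to x'\otimes y'}$. Detailed balance means that
$e^{-\mathcal E_z}M_{z\to z'}=e^{-\mathcal E_{z'}}M_{z'\to z}$ for some energies
$\mathcal E_z$. If $\pi$ is the steady-state distribution of $X_0\otimes Y_0$, the
work per symbol is \cite{BMC17a,BMC}:
\begin{align}
\W=\sum_{z,z'}p_{zz'}\ln\frac{M_{z'\to z}}{M_{z\to z'}}~,
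\qquad p_{zz'}=\pi_zM_{z\to z'}~.
\label{eq:work}
\end{align}
Here and below, sums run over transitions of positive probability.

A memoryless ratchet has $|\mathcal X|=1$ and senses only the bias
$b=\Pr(Y_0=0)$. Let $W_0$ be the most work that it can produce. We say that
\emph{memory is useless} for an input if $\W\le W_0$ for every finite ratchet, and
that \emph{memory pays} otherwise.

At $b=1/2$ we have $W_0=0$. For a biased, nonconstant input we label the symbols so
that $1/2<b<1$, and define $r$, $E\in(0,1)$, and $q$ by:
\begin{align}
r=\frac{1-b}{b}=(1-E)e^{-E}~,\qquad q=e^{-E}~.
\end{align}
The optimal memoryless ratchet of Ref.~\cite{BMC} flips every $1$ and flips a $0$
with probability $q$. Its energy gap is $E$, which increases from $0$ to $1$ with
$b$, and its work is:
\begin{align}
W_0=bE(q-r)=bqE^2~.
\end{align}

We measure dependence by a form of summable variation, a standard notion for chains
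with long memory \cite{Walters}. For a function $f$ of the past, let
$\operatorname{var}_kf$ be the supremum of $|f(\omega)-f(\omega')|$ over pasts, in a
fixed set of probability one, that agree in their last $k$ symbols. For finite words
$u$ of positive probability $P(u)$, set:
\begin{align}
f_u(\omega)=\frac{\Pr(Y_{0:|u|}=u\mid Y_{:0}=\omega)}{P(u)}~,\qquad
\gamma_k=\sup_u\operatorname{var}_kf_u~,\qquad
\Gamma=\sum_{k\ge0}\gamma_k~.
\end{align}

\begin{theorem}\label{thm:general}
For every stationary binary input with $1/2<b<1$ and $\Gamma\le E/4$, memory is
useless. That is, the maximum work over all finite ratchets is exactly $W_0$.
\end{theorem}

The case $\Gamma=0$ is the theorem of Ref.~\cite{BMC} for these biases. For Markov
chains of order $R$ with positive transition probabilities, $f_u$ depends only on the
first $R$ symbols of $u$ and the last $R$ symbols of $\omega$. So $\Gamma$ is
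continuous in the transition probabilities, and Theorem~\ref{thm:general} covers a
neighborhood of each biased IID process, at every order.

For first-order chains we obtain bounds in both directions. Such a chain is
specified by $b$ and its correlation coefficient $\rho=\Pr(1|1)-\Pr(1|0)$. It is
convenient to use also the amount by which reading a $1$ shifts the odds of the next
symbol:
\begin{align}
\chi=\frac{\Pr(1|1)}{\Pr(0|1)}-r=\frac{\rho}{b(1-\rho)}~.
\end{align}

\begin{theorem}\label{thm:markov}
Let the input be a stationary binary Markov chain with positive transition
probabilities and $b>1/2$.
\begin{enumerate}
\item[(a)] Memory is useless if
\begin{align*}
-\frac{qE}{2}\le\chi\le qE\max\Big\{1,\frac1{40\sqrt r}\Big\}~.
\end{align*}
\item[(b)] Memory pays if $\chi<-E/2$ or if $\rho>E$, and two states then suffice.
It also pays if $E\ge1/2$ and $1-\rho\le\sqrt r/304$.
\end{enumerate}
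\end{theorem}

\begin{corollary}\label{cor}
For the inputs of Theorem~\ref{thm:markov}:
\begin{enumerate}
\item[(i)] If $E\ge2/3$, which holds for $b\ge0.854$, memory is useless for every
$\rho\le0$.
\item[(ii)] Memory is useless if $|\rho|\le E/4$. No constant larger than $1/4$
makes this true for all $b$.
\item[(iii)] There are absolute constants $c,C>0$ such that memory is useless if
$|\chi|\le cE/\sqrt r$ and pays if $|\chi|\ge CE/\sqrt r$.
\end{enumerate}
\end{corollary}

Thus, at weak bias memory starts to pay when $|\rho|$ is of order $b-1/2$. At strong
bias it starts to pay only when $1-\rho$ is of order $\sqrt{1-b}$. In particular,
any fixed $\rho\in(0,1)$ is worthless once the bias is strong enough.

Without bias the principle of Ref.~\cite{BMC} holds in full.

\begin{theorem}\label{thm:fair}
For a stationary binary input with $b=1/2$, memory is useless if and only if the
input is IID. If the words of length $L$ are not equally likely, a ratchet with at
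most $L$ states produces positive work.
\end{theorem}

\section{Superfluous Memory}
\label{sec:useless}

\subsection{Steady states}

A steady state is a jointly stationary process $(X_N,Y_N)$ in which the ratchet is
updated by $M$ with fresh randomness, and $X_0$ is conditionally independent of
$Y_0Y_1\cdots$ given $Y_{:0}$. Our upper bounds hold in every steady state. They
therefore also bound the long-run average work of a ratchet started independently of
its input. Indeed, start it at time $-N$ and average $\Pr(X_0=\cdot\mid Y_{:0})$
over $N$. Every weak $L^2$ limit of these averages defines a steady state, and
Eq.~(\ref{eq:work}) is linear in $\pi$.

We discard ratchet states of probability zero. In Theorems~\ref{thm:general} and
\ref{thm:markov} both symbols are possible after any past. So all remaining $\pi_z$
are positive, and no transition leads to a discarded state. Define:
\begin{align}
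\nu_x=\pi_{x\otimes0}~,\quad
r_x=\frac{\pi_{x\otimes1}}{\nu_x}~,\quad
\eta_x=\frac{r_x-r}{q}~,\quad
n_x=\Pr(X_0=x,Y_{-1}=1)~,\quad
\tau_x=\frac{n_x-\pi_{x\otimes1}}{\nu_x}~.
\end{align}
Here $\eta_x$ measures what state $x$ predicts about the next symbol, and $\tau_x$
compares its record of the last symbol with that prediction. We have
$\sum_x\nu_x=b$, $\sum_x\nu_x\eta_x=\sum_x\nu_x\tau_x=0$, and $-r_x\le\tau_x\le1$.
For any function $\psi$ on $\mathcal X$, stationarity gives:
\begin{align}
\sum_{z,z'}p_{zz'}(\psi_{x'}-\psi_x)=0~,\qquad
\sum_{z,z'}p_{zz'}\,y\,(\psi_{x'}-\psi_x)=\sum_x\nu_x\tau_x\psi_x~.
\label{eq:balance}
\end{align}

\subsection{The price of remembering}

The proof in Ref.~\cite{BMC} uses the first of these identities and then averages
out the ratchet state, which requires $X_0$ and $Y_0$ to be independent. We use both
identities and bound each transition together with its reverse.
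Appendix~\ref{app:lemma} proves the following.

\begin{lemma}\label{lem}
Suppose that $1/2<b<1$, that all $\pi_z>0$, and that $|\eta_x|\le E/2$ for all $x$.
Then, for every $\psi$ with $|\psi_x|\le E/4$:
\begin{align}
\W-W_0\le\sum_x\nu_x\Big[\tfrac34\eta_x^2+\psi_x^2+q\psi_x(\eta_x+2\psi_x)
-E\tau_x\psi_x\Big]~.
\label{eq:lemma}
\end{align}
\end{lemma}

The hypothesis gives $r_x\le q$ and hence $|\tau_x|\le1$, so we may take
$\psi=E\tau/8$. The bracket is at most $\eta_x^2+4\psi_x^2-E\tau_x\psi_x$. Under the
same hypotheses, then:
\begin{align}
\W\le W_0+\sum_x\nu_x\eta_x^2-\frac{E^2}{16}\sum_x\nu_x\tau_x^2~.
\label{eq:price}
\end{align}
Prediction can add work, while a record that exceeds the prediction subtracts work.
This is in the spirit of the link between nonpredictive information and dissipation
found by Still et al.~\cite{Still}. What matters here is that the reference value is
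the attainable work $W_0$, and that the constants do not depend on $|\mathcal X|$.
Appendix~\ref{app:general} shows that the negative term wins when $\Gamma\le E/4$,
which proves Theorem~\ref{thm:general}.

\subsection{Markov inputs}

For a Markov input, $\Pr(Y_0=1\mid Y_{:0})=\rho Y_{-1}+(1-\rho)(1-b)$. Hence
$\pi_{x\otimes1}=\rho n_x+(1-\rho)(1-b)(\nu_x+\pi_{x\otimes1})$, which rearranges to:
\begin{align}
r_x-r=\chi\tau_x~.
\label{eq:markov}
\end{align}
If $\chi=0$, then $\eta=0$ and Eq.~(\ref{eq:price}) gives $\W\le W_0$. Suppose that
$-qE/2\le\chi<0$. From $\tau_x\ge-r_x$ we get $r_x\le r/(1-|\chi|)\le1$. So
$|\tau_x|\le1$ and $|\eta_x|\le E/2$. Lemma~\ref{lem} with $\psi=-\eta/2$ now yields:
\begin{align*}
\W-W_0\le\Big(1+\frac{qE}{2\chi}\Big)\sum_x\nu_x\eta_x^2\le0~.
\end{align*}
This proves Theorem~\ref{thm:markov}(a) for $\chi\le0$. For positive $\chi$ the
values $\eta_x$ can be large, and Appendix~\ref{app:positive} gives a separate
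argument.

\section{Achievability of Gains}
\label{sec:pays}

The first three constructions prove Theorem~\ref{thm:markov}(b). In each, unlisted
probability is placed on self-loops, and the chain $(X_N,Y_N)$ has a unique
stationary distribution. The first two have transition graphs without cycles, apart
from self-loops, so they obey detailed balance automatically.

\subsection{An alternating ratchet}

Let $\chi<-E/2$. As for the period-$2$ tape of Ref.~\cite{BMC17a}, it helps to
alternate between states. Take $\mathcal X=\{+,-\}$, a small $\beta>0$, and
$\alpha=(1+2\chi)\beta$. Set:
\begin{align*}
M_{\pm\otimes0\to\mp\otimes1}=q_\pm=\frac{q\mp r\beta}{1\pm\alpha}~,\qquad
M_{\mp\otimes1\to\pm\otimes0}=1~.
\end{align*}
The stationary distribution is $\pi_{\pm\otimes0}=b(1\pm\alpha)/2$ and
$\pi_{\pm\otimes1}=br(1\pm\beta)/2$. To check this, note that the flow between the two
ratchet states is $b(q+r)/2$ in each direction, and that Eq.~(\ref{eq:markov}) holds
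with $n_\pm=\pi_{\mp\otimes1}$. Each of the two links carries the net current
$b(q-r)/2$, so:
\begin{align*}
\W=\frac{bqE}{2}\ln\frac1{q_+q_-}
=W_0+\frac{bqE}{2}\ln\frac{1-(1+2\chi)^2\beta^2}{1-(1-E)^2\beta^2}~.
\end{align*}
Since $-(1-E)<-r<\chi<-E/2$, we have $|1+2\chi|<1-E$. Thus $\W>W_0$.

\subsection{A waiting ratchet}

Let $\rho>E$. This ratchet works in state $A$ and occasionally waits out a run of
$1$s in state $B$. For $0<s<1$, set:
\begin{align*}
M_{A\otimes0\to A\otimes1}=(1-s)q~,\quad
M_{A\otimes1\to A\otimes0}=1-s~,\quad
M_{A\otimes1\to B\otimes0}=s~,\quad
M_{B\otimes0\to A\otimes1}=1~.
\end{align*}
Stationarity gives $\pi_{B\otimes0}=s\pi_{A\otimes1}$, so the link to $B$ carries no
net current. State $B$ always follows an input $1$, so $r_B=r+\chi$. It follows that
$\pi_{A\otimes1}=br/[1+s(r+\chi)]$ and $\pi_{A\otimes0}=b-s\pi_{A\otimes1}$. Therefore:
\begin{align*}
\W=(1-s)\,bE\Big[q-\frac{r(1+sq)}{1+s(r+\chi)}\Big]
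=W_0+qE\,\frac{\rho-E}{1-\rho}\,s+O(s^2)~,
\end{align*}
which exceeds $W_0$ for small $s$.

\subsection{A ladder ratchet}

Let $E\ge1/2$ and $1-\rho\le\sqrt r/304$. At strong bias it is cheaper to approach
the waiting state gradually. Choose the integer $n$ with
$2/\sqrt r\le2^n<4/\sqrt r$, and take $\mathcal X=\{0,\dots,n\}$. For $0\le i<n$, put
$\delta_i=2^{i-n-3}\le1/16$ and:
\begin{align*}
M_{i\otimes1\to i\otimes0}&=1-\delta_i~,&
M_{i\otimes0\to i\otimes1}&=(1-\delta_i)/e~,\\
M_{i\otimes1\to(i+1)\otimes0}&=\delta_i~,&
M_{(i+1)\otimes0\to i\otimes1}&=8\delta_i/e~,\\
M_{i\otimes0\to(i+1)\otimes0}&=1/32~,&
M_{(i+1)\otimes0\to i\otimes0}&=1/4~.
\end{align*}
The listed entries of each row sum to at most $1$. Detailed balance holds with
$\mathcal E_{i\otimes y}=i\ln8+y$. By Eq.~(\ref{eq:balance}), the work is the rate of
flips $0\to1$ minus the rate of flips $1\to0$.

During a run of $0$s the state is a birth--death chain. Its stationary distribution
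$m$ satisfies $8m_{i+1}=m_i/(1+32\delta_i/e)$. Hence $m_i\le8^{-i}$ and
$8m_{i+1}\ge m_i(1-12\delta_i)$, and its stationary flip rate is:
\begin{align*}
\frac1e\sum_{i<n}\big[m_i(1-\delta_i)+8\delta_im_{i+1}\big]
\ge\frac1e\Big[1-m_n-12\sum_{i<n}m_i\delta_i^2\Big]\ge\frac1e-4^{-n}~.
\end{align*}
The up-probability at $i$ and the down-probability at $i+1$ sum to less than $1$. So
the chain can be coupled, from any start, with a stationary copy without the two
crossing. They have met by the time the upper copy reaches $0$. The drift away from
state $0$ is at most $-7/32$, so this takes at most $5n$ steps on average. A run of
$T$ zeros therefore yields at least $T(1/e-4^{-n})-5n$ expected flips.

During a run of $1$s, flipping stops when the state reaches $n$. The expected number
of flips is thus at most $\sum_i1/\delta_i<16\cdot2^n$. Runs of each kind begin at
rate $(1-b)b(1-\rho)\le br(1-\rho)$. Using $5n\le3\cdot2^n$:
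\begin{align*}
\W\ge b\Big[\frac1e-4^{-n}-19\cdot2^n\,r(1-\rho)\Big]
>b\Big[\frac1e-\frac r2\Big]\ge b(qE-rE)=W_0~.
\end{align*}

\subsection{Locating the threshold}

We now deduce Corollary~\ref{cor} from Theorem~\ref{thm:markov}.

(i) If $E\ge2/3$, then $\chi>-r=-(1-E)q\ge-qE/2$.

(ii) Note that $1/(bq)=e^E+1-E$. If $0\le\rho\le E/4$, then
$\chi\le qE(e^E+1-E)/(4-E)\le qE$. If $-E/4\le\rho<0$, we may assume $E\le2/3$ by (i).
Then $e^E\le1+3E/2$, and so $|\chi|\le qE(e^E+1-E)/(4+E)\le qE/2$. For optimality, fix
$a>1/4$, take $\rho=-aE$, and let $E\to0$. Then $\chi/E\to-2a<-1/2$, so memory pays.

(iii) Take $c=1/110<1/(40e)$. Part (a) covers $\chi\ge0$ directly. For $\chi<0$, either
(i) applies, or $r>0.17$ and $cE/\sqrt r\le qE/2$. Next take $C=1216$ and suppose
$|\chi|\ge CE/\sqrt r$. If $\chi<0$, then $\chi<-E/2$. If $\chi>0$ and $E<1/2$, then
$\chi>4E>E/[b(1-E)]$, which means $\rho>E$. If $\chi>0$ and $E\ge1/2$, then
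$1-\rho\le2/\chi\le\sqrt r/304$.

\subsection{Unbiased inputs}

We turn to Theorem~\ref{thm:fair}. That memory is useless for the IID input is the
theorem of Ref.~\cite{BMC}. Suppose instead that the words of length $L$ are not
equally likely, and put $s_N=(-1)^{Y_N}$. Then some nonempty product of the $s_N$
within a window of length $L$ has nonzero mean. It has at least two factors, because
$b=1/2$. After a shift, there are $1\le n<L$ and a set $T$ with
$-n\in T\subseteq\{-n,\dots,-1\}$ such that:
\begin{align*}
\kappa=\Ex\Big[s_0\prod_{t\in T}s_t\Big]\ne0~.
\end{align*}

We first build a ratchet with $n+1$ states that detects this correlation. Let
$a_0,\dots,a_n$ be an orthonormal basis of $\mathbb R^{n+1}$ with
$a_0=(1,\dots,1)^\top/\sqrt{n+1}$. Let $I=\{t+n+1:t\in T\}$, so that
$1\in I\subseteq\{1,\dots,n\}$. Define:
\begin{align*}
\Pi=a_0a_0^\top~,\qquad U=\sum_{i\in I}a_{i-1}a_i^\top~,\qquad
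S=\sum_{i\in\{1,\dots,n\}\setminus I}\big(a_{i-1}a_i^\top+a_ia_{i-1}^\top\big)~.
\end{align*}
Then $Ua_0=Sa_0=0$. With blocks indexed by the input and output symbols, let:
\begin{align*}
M=\frac12\begin{pmatrix}\Pi&\Pi\\ \Pi&\Pi\end{pmatrix}
+\epsilon\begin{pmatrix}S&U\\ U^\top&S-U-U^\top\end{pmatrix}~.
\end{align*}
For small $\epsilon>0$ this matrix is symmetric, stochastic, and strictly positive. At
time $N$ the ratchet state is updated by $\Pi+\epsilon(S+s_NU)$. So, given the input,
the distribution of $X_0$ is the row vector:
\begin{align*}
\frac{a_0^\top}{\sqrt{n+1}}\sum_{k\ge0}\epsilon^k(S+s_{-k}U)\cdots(S+s_{-1}U)~.
\end{align*}
In the basis $(a_i)$ the matrix $S+sU$ is tridiagonal. Its $(i-1,i)$ entry is $s$ for
$i\in I$ and $1$ otherwise. Therefore:
\begin{align*}
\sum_x(\pi_{x\otimes0}-\pi_{x\otimes1})\,a_n(x)
=\frac{\kappa\,\epsilon^n}{\sqrt{n+1}}+O(\epsilon^{n+1})~.
\end{align*}
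Fix a small $\epsilon$ for which this is nonzero. Then $\pi$ is not uniform. The only
distribution fixed by $M$ is the uniform one, so $h=\pi M-\pi\ne0$.

Now we attach a load. Multiply each off-diagonal entry $M_{z\to z'}$ by
$e^{\delta(h_z-h_{z'})/2}$ and adjust the diagonal. For small $\delta$ the new matrix
is stochastic and obeys detailed balance with energies $\delta h$. Its steady state is
unique and continuous in $\delta$, since strictly positive update matrices forget the
initial state at a uniform exponential rate. Equation~(\ref{eq:work}) gives
$\W=\delta\sum_zh_z^2+o(\delta)$, which is positive for small $\delta>0$.

\section*{Conclusion}

For a single detailed-balanced ratchet on a binary tape, memory in the environment
does not always call for memory in the agent. On an unbiased tape, every departure
from independence can be turned into work. On a biased tape, a memoryless ratchet is
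already productive, and it remains exactly optimal while the correlations are small
relative to a scale set by the bias.

We have not found the exact boundary for Markov inputs. At $E=1/2$, for example, where
$b\approx0.767$, memory is useless for $-0.13\le\rho\le0.18$ and pays for
$\rho\le-0.24$ or $\rho>0.5$. Our two bounds on negative $\chi$ differ by the factor
$e^{-E}$, so they meet only as the bias vanishes. We have also kept the discrete-time
model of Ref.~\cite{BMC}. Requiring $M$ to arise from continuous-time relaxation
\cite{Stop} restricts memoryless and memoryful ratchets alike, and may move the
thresholds.

\appendix

\section{Bounding Work One Transition at a Time}
\label{app:lemma}

We prove Lemma~\ref{lem}. Let $\varphi(a)=e^a-1-a$ and, for $G,G'>0$, let
$d(G,G')=G\ln(G/G')-G+G'$. Maximizing over $G$ shows that:
\begin{align}
(G-G')a-d(G,G')\le G'\varphi(a)~.
\label{eq:legendre}
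\end{align}
Since $d(G,G')+d(G',G)=(G-G')\ln(G/G')$, two applications give:
\begin{align}
(G-G')\Big[\ln\frac{G'}{G}+a'-a\Big]\le G\varphi(a)+G'\varphi(a')~.
\label{eq:pair}
\end{align}
Also, $\varphi(a)/a^2$ is increasing and $\varphi(1/2)<1/6$, so:
\begin{align}
\varphi(a)\le\tfrac23a^2\qquad\text{for }a\le\tfrac12~.
\label{eq:quad}
\end{align}

Put $v_x=r_x/q=1-E+\eta_x\in(0,1)$ and $G_{zz'}=\nu_xq^yM_{z\to z'}$. Then
$p_{zz'}=G_{zz'}$ if $y=0$, and $p_{zz'}=v_xG_{zz'}$ if $y=1$. Applying
Eq.~(\ref{eq:balance}) to $\ln\nu$ and to $\psi$ gives:
\begin{align}
\W+E\sum_x\nu_x\tau_x\psi_x=\sum_{z,z'}p_{zz'}
\Big[\ln\frac{G_{z'z}}{G_{zz'}}+E(y'-y)+(1-E+Ey)(\psi_{x'}-\psi_x)\Big]~.
\label{eq:lagrange}
\end{align}
Assign to each transition $z\to z'$ an \emph{allowance}. It is $G_{zz'}\psi_x^2$ if
$y=0$, and $G_{zz'}[E(E-\eta_x)+D_x]$ if $y=1$, where:
\begin{align*}
D_x=\frac{3}{4q}\eta_x^2+\eta_x\psi_x+2\psi_x^2\ge0~.
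\end{align*}
The allowances are nonnegative. Since $\sum_{z'}G_{zz'}=\nu_xq^y$ and
$\sum_x\nu_x\eta_x=0$, they total $W_0+\sum_x\nu_x(\psi_x^2+qD_x)$. Self-loops
contribute nothing to Eq.~(\ref{eq:lagrange}). So it suffices to show that any other
transition and its reverse together contribute at most their two allowances. We write
$G=G_{zz'}$ and $G'=G_{z'z}$, and let primes mark quantities at $x'$.

\emph{Case $y=y'=0$.} The contribution is $(G-G')[\ln(G'/G)+(1-E)(\psi'-\psi)]$. By
Eqs.~(\ref{eq:pair}) and (\ref{eq:quad}), it is at most $G\psi^2+G'\psi'^2$.

\emph{Case $y=0$, $y'=1$.} The contribution is:
\begin{align*}
(G-v'G')\Big[\ln\frac{G'}{G}+E\Big]+\big[(1-E)G-v'G'\big](\psi'-\psi)~.
\end{align*}
Let $J=G-G'$. Using $G\ln(G'/G)=-J-d(G,G')$ and $G'\ln(G/G')\le J$, this is at most:
\begin{align*}
-d(G,G')+J\big[\eta'+(1-E)(\psi'-\psi)\big]+G'\big[E(E-\eta')+\eta'(\psi-\psi')\big]~.
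\end{align*}
Subtract the allowances, writing $G\psi^2=J\psi^2+G'\psi^2$, and apply
Eq.~(\ref{eq:legendre}). The difference is at most $G'[\varphi(A)-Q]$. Here, with
$u=\eta'/2-\psi$ and $w=\eta'/2+\psi'$:
\begin{align*}
A&=\eta'+(1-E)(\psi'-\psi)-\psi^2=(1-E+\psi)u+(1-E)w+(E-\psi/2)\eta'~,\\
Q&=\psi^2+D'-\eta'(\psi-\psi')=u^2+2w^2+\tfrac34(e^E-1)\eta'^2~.
\end{align*}
As $|\psi|\le E/4$, the Cauchy--Schwarz inequality gives $A^2\le KQ$ with:
\begin{align*}
K=\Big(1-\frac{3E}{4}\Big)^2+\frac{(1-E)^2}{2}+\frac{27}{16}\min\Big\{E,\frac23\Big\}~.
\end{align*}
We used $E^2/(e^E-1)\le E/(1+E/2)\le\min\{E,2/3\}$. On $[0,2/3]$ the function $K$ is
convex, with end values $3/2$ and $103/72$. On $[2/3,1]$ it decreases. So $K\le3/2$.
Moreover, $A\le E/2+(1-E)E/2\le1/2$. Equation~(\ref{eq:quad}) now gives
$\varphi(A)\le Q$.

\emph{Case $y=y'=1$.} The contribution is $(vG-v'G')[\ln(G'/G)+\sigma]$, where
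$\sigma=\psi'-\psi$ satisfies $|\sigma|\le E/2$. The allowances are at least
$kG+k'G'$, with $k=E(1-v)$ and $k'=E(1-v')$. By $\ln t\le2(\sqrt t-1)$, the difference
is at most:
\begin{align*}
2(v+v')\sqrt{GG'}-\big[v(2-\sigma)+k\big]G-\big[v'(2+\sigma)+k'\big]G'~.
\end{align*}
This is nonpositive if the product of the two brackets is at least $(v+v')^2$, that is,
if:
\begin{align*}
kv'(2+\sigma)+k'v(2-\sigma)+kk'\ge\sigma^2vv'+(v-v')^2~.
\end{align*}
By symmetry assume $\delta=v-v'\in[0,E]$. Since $k\ge E^2/2\ge\sigma^2$, the first term
on the left is at least $\sigma^2vv'$. For the second, note that
$1-v'\ge E/2+\delta\ge3\delta/2$ and $Ev=Ev'+E\delta\ge\delta(v'+E)\ge\delta/2$. So
$k'v(2-\sigma)\ge\frac98\delta^2$. This completes the proof.

\section{Weakly Dependent Inputs}
\label{app:general}

We prove Theorem~\ref{thm:general}. The main step shows that a ratchet that knows
little about the last symbol knows little about any earlier one. With $\|\cdot\|$ the
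$L^2$ norm, define for $k\ge1$:
\begin{align*}
\Delta_k=\big\|\Ex[Y_{-k}\mid Y_{-k+1:0},X_0]-\Ex[Y_{-k}\mid Y_{-k+1:0}]\big\|~,\qquad
\Delta=\sup_k\Delta_k\le1~.
\end{align*}

First, let $f$ be a function of the past with $\operatorname{var}_kf\le\gamma_k$ for all
$k$. The martingale $\Ex[f\mid Y_{-k:0}]$ converges to $f$. Because the symbols are
binary, its $k$th increment is $Y_{-k}-\Ex[Y_{-k}\mid Y_{-k+1:0}]$ times a function of
$Y_{-k+1:0}$ of magnitude at most $\gamma_{k-1}$. Conditioning first on
$(Y_{-k+1:0},X_0)$ shows that the increment's expectation given $X_0$ has norm at most
$\gamma_{k-1}\Delta_k$. Summing over $k$:
\begin{align}
\big\|\Ex[f\mid X_0]-\Ex f\big\|\le\Gamma\Delta~.
\label{eq:martingale}
\end{align}

Second, $X_0$ is produced from $X_{-k+1}$ and $Y_{-k+1:0}$ by fresh randomness. So
replacing $X_0$ by $X_{-k+1}$ in $\Delta_k$ cannot decrease the norm. Shift time by
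$k-1$ and use the conditional independence of $X_0$ and the future. With
$c_u=\Ex[Y_{-1}\mid Y_{0:k-1}=u]$, Bayes' rule gives:
\begin{align*}
\Delta_k^2\le\big\|\Ex[Y_{-1}\mid Y_{0:k-1},X_0]-\Ex[Y_{-1}\mid Y_{0:k-1}]\big\|^2
=\sum_{|u|=k-1}P(u)\,\Ex\,\frac{\Ex[(Y_{-1}-c_u)f_u\mid X_0]^2}{\Ex[f_u\mid X_0]}~.
\end{align*}
Since $\Ex f_u=1$, we have $|f_u-1|\le\gamma_0$, and the denominator is at least
$1-\Gamma$. The function $(Y_{-1}-c_u)f_u$ has mean zero and equals $Y_{-1}-c_u+g$, with
$g=(Y_{-1}-c_u)(f_u-1)$. We have $\operatorname{var}_jg\le\gamma_j$ for all $j$. This is
immediate for pasts with the same last symbol, and for other pasts the difference is at
most $(1-c_u)\gamma_0+c_u\gamma_0$. Equation~(\ref{eq:martingale}) thus gives
$\sqrt{1-\Gamma}\,\Delta_k\le\Delta_1+\Gamma\Delta$ for every $k$. Hence:
\begin{align}
\Delta_1\ge(1-2\Gamma)\Delta~.
\label{eq:last}
\end{align}

Finally, let $b_x=\Pr(Y_0=0\mid X_0=x)$ and $t_x=\Ex[Y_{-1}-Y_0\mid X_0=x]$. Then:
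\begin{align*}
\nu_x=b_x\Pr(X_0=x)~,\qquad\eta_x=\frac{b-b_x}{qbb_x}~,\qquad\tau_x=\frac{t_x}{b_x}~.
\end{align*}
For the one-letter word $u=1$ we have $b-b_x=(1-b)\,\Ex[f_1-1\mid X_0=x]$. So
$|b-b_x|\le(1-b)\Gamma$, and $b(1-\Gamma)\le b_x\le b/(1-\Gamma)$. Using
$(1-b)/(qb)=1-E$:
\begin{align*}
|\eta_x|\le\frac{(1-E)\Gamma}{b(1-\Gamma)}\le2\Gamma\le\frac E2~,
\end{align*}
and Eq.~(\ref{eq:price}) applies. Equation~(\ref{eq:martingale}) gives
$\|b-b_{X_0}\|\le(1-b)\Gamma\Delta$. With Eq.~(\ref{eq:last}), this yields
$\|t_{X_0}\|\ge\Delta_1-\|b-b_{X_0}\|\ge(1-3\Gamma)\Delta$. Therefore:
\begin{align*}
\W-W_0\le\frac{\Delta^2}{b(1-\Gamma)}
\Big[(1-E)^2\Gamma^2-\frac{E^2}{16}(1-3\Gamma)^2(1-\Gamma)^2\Big]~.
\end{align*}
The bracket is nonpositive, since $\Gamma\le E/4$ and
$(1-3\Gamma)(1-\Gamma)\ge1-4\Gamma\ge1-E$.

\section{Positively Correlated Markov Inputs}
\label{app:positive}

We prove Theorem~\ref{thm:markov}(a) for $\chi>0$. For $w>0$, let:
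\begin{align*}
\ell(w)=\max_{t>0}\,(t-w)\ln\frac1t~.
\end{align*}
Writing $w=(1-s)e^{-s}$ with $s<1$, we find $\ell=s^2e^{-s}$, $\ell'=-s$, and
$\ell''=e^s/(2-s)$. Thus $\ell''$ is positive, decreasing in $w$, and at most
$\min\{e,1/w\}$. Also $\ell(1)=\ell'(1)=0$, $\ell(w)\le1/e$ for $w\le1$, and
$\ell(w)\le w\ln w$ for $w\ge1$. The tangent to $\ell$ at $r$ is $E(q-w)$. Taking
$t=pw/p'$ in the definition gives, for $p,p'>0$:
\begin{align}
(p-p')\ln\frac{p'}{pw}\le p'\,\frac{\ell(w)}{w}~.
\label{eq:ell}
\end{align}

For any positive function $h$ on $\mathcal X$, put $w_z=\pi_z/h_x$. By
Eq.~(\ref{eq:balance}), the work is a sum over unordered pairs:
\begin{align}
\W=\sum_{\{z,z'\}}(p-p')\ln\frac{p'w_z}{p\,w_{z'}}~,\qquad p=p_{zz'}~,\quad p'=p_{z'z}~.
\label{eq:gauge}
\end{align}
We average two versions of this formula. The first has $h_x=\max_y\pi_{x\otimes y}$ and
weight $1-\theta$. The second has $h_x=\pi_{x\otimes1}$ and weight $\theta\in(0,1]$.

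Consider the pairs in which at least one symbol is $1$. In the first version all
$w_z\le1$. Orient each pair so that $p\ge p'$, drop the factor $w_z$, and apply
Eq.~(\ref{eq:ell}). These pairs then total at most
$\sum_z\pi_z\ell(w_z)/w_z=\sum_x\nu_x\hat\ell(r_x)$, where $\hat\ell(w)=\ell(w)$ for
$w\le1$ and $\hat\ell(w)=w\ell(1/w)$ for $w>1$. In the second version, pairs with
$y=y'=1$ are nonpositive. A pair with $y=0$ and $y'=1$ gives at most $p'\ell(r_x)/r_x$.
Here $p'$ is a flow into $x$ on input $1$, so the total is at most
$\sum_xn_x\ell(r_x)/r_x$.

For pairs with $y=y'=0$ we average first. The result is
$(p-p')[\ln(p'/p)+\lambda_{x'}-\lambda_x]$, where:
\begin{align*}
\lambda_x=\theta\ln\xi_x+(1-\theta)\ln\max\{1,r_x\}~,\qquad\xi_x=r_x/r~.
\end{align*}
By Eq.~(\ref{eq:pair}), these pairs total at most $\sum_x\nu_x\varphi(\lambda_x)$.
Altogether:
\begin{align*}
\W\le\sum_x\nu_x\Big[(1-\theta)\hat\ell(r_x)
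+\theta\Big(1+\frac{\tau_x}{r_x}\Big)\ell(r_x)+\varphi(\lambda_x)\Big]~.
\end{align*}
Subtract the tangent, setting $B(w)=\ell(w)-E(q-w)\ge0$ and
$\hat B(w)=\hat\ell(w)-E(q-w)$. Using $\sum_x\nu_x\tau_x=0$, the tangent terms sum to
$W_0+\theta qE\sum_x\nu_x\tau_x(1/r_x-1/r)$. With Eq.~(\ref{eq:markov}) we obtain:
\begin{align}
\W-W_0\le\sum_x\nu_x\Big[R_x-\frac{\theta qE}{\chi}V_x\Big]~,
\label{eq:statewise}
\end{align}
where:
\begin{align*}
V_x=\frac{(\xi_x-1)^2}{\xi_x}=2(\cosh\ln\xi_x-1)~,\qquad
R_x=(1-\theta)\hat B(r_x)+\theta\Big(1+\frac{\tau_x}{r_x}\Big)B(r_x)+\varphi(\lambda_x)~.
\end{align*}
We show that every bracket in Eq.~(\ref{eq:statewise}) is nonpositive. We use
$\tau_x\le1$ and $r_x\le r+\chi$, and drop the subscript on $\xi$, $V$, and $R$.

\emph{Case $0<\chi\le qE$.} Take $\theta=1$. It suffices to show $R\le V$. Here
$r_x\le q$, so $\xi\le1/(1-E)$. If $\xi\ge1$, then
$B(r_x)\le\frac12\ell''(r)r^2(\xi-1)^2$ and $1+\tau_x/r_x\le2/r_x$. Using also
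$\ln\xi\ge2(\xi-1)/(\xi+1)$:
\begin{align*}
\Big(1+\frac{\tau_x}{r_x}\Big)B(r_x)\le\frac{1-E}{2-E}\,V~,\qquad
\varphi(\ln\xi)\le\frac{\xi}{\xi+1}\,V\le\frac{V}{2-E}~.
\end{align*}
These bounds add to $V$. If $\xi<1$, then $\tau_x<0$. The bound $\ell''\le1/w$ gives
$B(r_x)\le rV/2$, and $\varphi(\ln\xi)\le\cosh\ln\xi-1=V/2$. Again $R\le V$.

\emph{Case $qE<\chi\le qE/(40\sqrt r)$.} Take $\theta=qE/(2\chi)$, so that
$20\sqrt r\le\theta<1/2$. We must show $R\le2\theta^2V$.

If $r_x\le1$, then $\hat B(r_x)=B(r_x)\le\frac e2r^2(\xi-1)^2$ and
$1+\theta\tau_x/r_x\le2/r_x$. Moreover,
$\varphi(\theta\ln\xi)\le2[\cosh(\theta\ln\xi)-1]\le\theta^2V$. So
$R\le(er+\theta^2)V\le2\theta^2V$.

If $r_x>1$, then $\xi>1/r>1600$, so $2V\ge\xi$. We have $\hat B(r_x)\le2r_x$ and
$B(r_x)\le r_x(1+\ln r_x)\le r_x(1+\chi)$. Since $\theta(1+\chi)\le1$ and
$1+\tau_x/r_x\le2$, the first two terms of $R$ total at most $4r_x=4r\xi$. The third is at
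most $e^{\lambda_x}=r^{1-\theta}\xi$. As $\theta^{-2\theta}\le e^{2/e}<4$:
\begin{align*}
R\le5r^{1-\theta}\xi\le5\Big(\frac{\theta}{20}\Big)^{2-2\theta}\xi
\le\frac{\theta^{-2\theta}}{4}\,\theta^2\xi\le2\theta^2V~.
\end{align*}
This completes the proof.

\end{document}
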